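# A complexity trichotomy for constraints on directed lines with known pairwise positions

Claude

*Autonomous unpublished manuscript*

## Abstract

Isli's ternary Relation Algebra (RA) $\mathcal{PA}_t$ of directed lines has 112 atoms. Isli proved that 4-consistency implies global consistency for the atomic problems of a coarser algebra, which ignores the order in which three pairwise cutting lines meet. We restore this information, keeping the assumption that the relative position of every *pair* of lines is given. The *pattern* of a problem is the hypergraph of those triples of directions on which crossing orders are constrained. Isli's theorem is the case of a pattern without edges.

We classify every other fixed pattern: consistency is P-complete if the pattern is acyclic, and NP-complete if it has a cycle. In particular, atomic $\mathcal{PA}_t$ problems are tractable with three directions, and NP-complete with any fixed number $k\ge4$ of directions. We also extend the completeness of 4-consistency to forests of constraint blocks in which each block has a common line. Finally, we extend global consistency to non-concurrency constraints, and show that adding any other proper refinement of a coarse atom to the coarse atoms gives an NP-hard problem.

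**Keywords:** Relation algebra, Spatial reasoning, Constraint satisfaction, Global consistency, Line arrangements, Computational complexity.

## 1 Introduction

A qualitative spatial calculus describes a scene by finitely many relations, in the hope that questions about the scene can be settled by constraint propagation. The decisive test is whether the consistency of atomic descriptions can be checked efficiently, since these are the leaves of any search over disjunctive knowledge.

Isli [6] asked whether the 4-consistency algorithm of Isli and Cohn [7] decides the atomic problems of the RA $\mathcal{PA}_t$ of directed lines (d-lines). The main theorem of [6] gives a positive answer for a set $\mathcal S$ of 96 *coarse atoms*. These comprise 88 of the 112 atoms. The other 24 describe three pairwise cutting lines, and are merged in threes.

Some restriction is needed. With unboundedly many directions, atomic problems include the stretchability of pseudoline arrangements, which is complete for the existential theory of the reals [14,18]. This leaves open the problems between the two extremes. We study them for *elementary* constraints, the nonempty relations contained in a coarse atom. As in [6], every triple of variables carries a constraint. The results are as follows:

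1. **Propagation.** Isli's theorem remains true when non-concurrency relations are added (Theorem 2). Propagation also remains complete when all 112 atoms are allowed, provided the new constraints form a forest of blocks, each with a common line (Theorem 3). Both statements contain Isli's theorem as a special case.
2. **Classification.** For each fixed pattern, either the problem falls under Isli's theorem, or it is P-complete, or it is NP-complete (Theorem 4). For atomic problems, the last case begins at four directions (Corollary 1).
3. **Maximality.** Adding to $\mathcal S$ any new elementary relation other than non-concurrency gives an NP-hard problem, already with four directions (Theorem 5).

Section 2 recalls constraint satisfaction problems, and Section 3 recalls Isli's RA and translates it into coordinates. Sections 4 and 5 treat the tractable and the hard cases. Section 6 gives consequences, Section 7 discusses related work, and Section 8 concludes.

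## 2 Constraint satisfaction problems

### 2.1 Constraint matrices

A ternary constraint satisfaction problem (CSP) $P$ has a finite set $V$ of variables and a relation $T_{xyz}$ for every $(x,y,z)\in V^3$. The entry $T_{xxx}$ is contained in the identity relation. Permuting the indices of an entry permutes the arguments of its relation.

A *solution* is an assignment satisfying all entries, and $P$ is *consistent* if it has one. The sub-CSP on $W\subseteq V$ is written $P_{|W}$. The CSP is *globally consistent* if, for every $W$, each solution of $P_{|W}$ extends to a solution of $P$. It is *over* a set $\Gamma$ of relations if each entry belongs to $\Gamma$ up to a permutation of the arguments.

### 2.2 4-consistency

Our relations are unions of atoms. The composition $R\circ S$ is the union of the atoms that meet
$$\{(a,b,c): (a,b,d)\in R\text{ and }(a,d,c)\in S\text{ for some }d\}.$$
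The polynomial algorithm *IC-pa* [6,7] repeats the operation
$$T_{xyz}\leftarrow T_{xyz}\cap(T_{xyw}\circ T_{xwz}),$$
updating the permuted entries, until nothing changes. It *accepts* if no entry becomes empty. We call a CSP *4-consistent* if it is a fixed point without empty entries. Since the operation is monotone, IC-pa accepts any CSP that has a 4-consistent refinement.

## 3 Isli's ternary RA of d-lines

### 3.1 Atoms and elementary relations

Coinciding lines count as parallel. An ordered pair $(x,y)$ of d-lines has one of eight *types*:

1. $y$ cuts $x$, and points to its left or to its right; or
2. $y$ is parallel to $x$, has the same or the opposite orientation, and lies to the left of, on, or to the right of $x$.

A *coarse atom* is a nonempty relation obtained by prescribing the types of the three pairs in a triple. The set $\mathcal S$ of coarse atoms has 96 members.

In eight of them the lines $x,y,z$ are pairwise cutting. Each of these eight splits into three *fine atoms*, labelled $cc_<$, $cc_=$ and $cc_>$ according as a walk along $x$ meets $y$ before, together with, or after $z$. The 24 fine atoms and the other 88 coarse atoms are the atoms of $\mathcal{PA}_t$. A CSP is *atomic* if all its entries are atoms.

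**Theorem 1 (Isli [6]).** *Every 4-consistent CSP over $\mathcal S$ is globally consistent.*

**Definition 1 (elementary relations).** A relation is *elementary* if it is a nonempty union of atoms contained in one coarse atom. The set $\mathcal E$ of these relations has $88+8\cdot7=144$ members. The set $\mathcal S^+\subset\mathcal E$ consists of $\mathcal S$ and the eight *non-concurrency* relations, which have the labels $\{cc_<,cc_>\}$.

A CSP $P$ over $\mathcal E$ is called elementary. Its *coarsening* $P^c$ replaces each entry by the coarse atom containing it. We call $P$ *admissible* if every sub-CSP of $P^c$ on at most four variables is consistent.

Admissibility is necessary for consistency, and can be checked in polynomial time.

### 3.2 Coordinates

A non-vertical d-line $x$ has an equation $Y=s_xX+p_x$. Its *sense* $\varepsilon_x$ is $+1$ if it points rightwards, and $-1$ otherwise.

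A line $y$ cutting $x$ points to the left of $x$ if and only if $\varepsilon_x\varepsilon_y(s_y-s_x)>0$. A line $y$ parallel to $x$ lies to its left if and only if $\varepsilon_x(p_y-p_x)>0$. Put
$$\Delta(x,y,z)=(s_z-s_y)p_x-(s_z-s_x)p_y+(s_y-s_x)p_z .$$
Two cutting lines meet at the abscissa $X_{xy}=(p_y-p_x)/(s_x-s_y)$, and
$$X_{xz}-X_{xy}=\frac{-\Delta(x,y,z)}{(s_y-s_x)(s_z-s_x)} .\tag{1}$$
Thus, once the senses and the order of the slopes are known, the three fine atoms in a coarse atom correspond to the three signs of $\Delta$.

Fix a variable $x_1$. A configuration is *normal* if no line is vertical, and $x_1$ has least slope and sense $+1$. Every configuration can be made normal: rotate the plane until $x_1$ has the angle $-\pi/2+\eta$, with $\eta>0$ small enough.

**Lemma 1.** *Let $P$ be an elementary CSP.*

1. *If IC-pa accepts $P$, then $P$ is admissible.*
2. *If $P$ is admissible, one can compute in polynomial time a* sign table, *consisting of:*
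   - *a sense for each variable;*
   - *a partition of the variables into* classes $1,\dots,k$*;*
   - *a weak order on each class;*
   - *a nonempty set of signs for each triple $a,b,c$ from classes $u<v<w$.*

   *The normal solutions of $P^c$ are exactly the configurations with these senses, with class slopes $s_1<\dots<s_k$, and with the intercepts in each class ordered as prescribed. The normal solutions of $P$ are those in which, moreover, each $\Delta(a,b,c)$ has an allowed sign.*
3. *If $P$ is admissible, then $P^c$ is globally consistent.*

**Proof.** (1) For all $x,y,z,w$, the relation $T_{xyz}\cap(T_{xyw}\circ T_{xwz})$ is nonempty. So some four lines satisfy these three entries. In particular, $T_{xyw}$ and $T_{xwz}$ give the same type to $(x,w)$. By permuting indices, all entries agree on the type of each pair. The entry $T_{xxx}$ makes the type of $(x,x)$ equality. The three entries cover all six pairs of arguments, so the four lines solve $P^c$ on $\{x,y,z,w\}$.

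(2) In a normal configuration, $\varepsilon_x=+1$ if and only if $x$ has the orientation of $x_1$ or points to its left. So the types prescribe the senses. Given the senses, the type of a pair is equivalent to a comparison of the slopes and, if these are equal, of the intercepts. Any three variables have, together with $x_1$, a normal solution of the coarse constraints. The prescribed comparisons are therefore transitive, and define the classes and their orders. Equation (1) gives the sets of signs.

(3) Given a solution on a nonempty set $W$, take $x_1\in W$ and rotate the solution to make it normal. Its slopes and intercepts are in the prescribed order. The missing ones can be inserted because $\mathbb R$ is dense and has no endpoints. The case $W=\emptyset$ is immediate from (2). ∎

This also reproves Theorem 1. Conversely, any sign table with a variable of sense $+1$ in class 1 describes an admissible CSP, and we shall specify CSPs in this way. The classes are the parallel classes of lines, which we also call *directions*. Their slopes are unknowns.

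**Definition 2 (pattern).** Let $P$ be an admissible elementary CSP. A set of three variables is a *fine triple* if its entry is not a coarse atom. The *pattern* of $P$ is the 3-uniform hypergraph whose vertices are the classes, and whose edges are the triples of classes met by fine triples. A hypergraph is *acyclic* if its vertex–edge incidence graph is a forest. Otherwise it *has a cycle*.

## 4 Reasoning about elementary relations: the tractable cases

### 4.1 Non-concurrency

**Theorem 2.** *IC-pa decides the consistency of CSPs over $\mathcal S^+$. Every 4-consistent CSP over $\mathcal S^+$ is globally consistent.*

**Proof.** If IC-pa accepts $P$, then $P^c$ has a normal solution by Lemma 1. Perturb its intercepts generically, keeping coinciding lines together. No three pairwise cutting lines are then concurrent, so $P$ is solved.

Now let $P$ be 4-consistent. Take a solution on a set $W$, and a variable $x\notin W$. By Lemma 1 there is a line for $x$ that satisfies the coarse constraints.

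Suppose that $x$ must coincide with some $x'\in W$. Let $y,z\in W$ be such that $T_{yzx}$ is a non-concurrency relation. We have $T_{yzx'}\subseteq T_{yzx}\circ T_{yxx'}$, and in this composition $z$ and $x'$ cut $y$ at different points. So $y,z,x'$ are not concurrent, and neither are $y,z,x$.

Otherwise, the coarse constraints let $x$ be translated within a nonempty open interval of positions. Each non-concurrency constraint excludes at most one position, so a permitted one remains. In both cases the solution extends to $x$, and we conclude by induction. ∎

### 4.2 Forests of blocks

**Definition 3 (block forest).** A *block* is a nonempty set of fine triples that all meet the same three classes, or that all contain one variable, called a *pivot*. A *block forest* of $P$ is a partition of its fine triples into blocks such that the following bipartite graph is a forest. Its vertices are the blocks and all the classes, and each block is joined to the classes that it meets.

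**Theorem 3.** *Let $P$ be an admissible elementary CSP that has a block forest.*

1. *The consistency of $P$ can be decided in polynomial time, without knowing the forest. If $P$ is consistent, every solution of $P^c$ can be turned into a solution of $P$ by translating its lines.*
2. *Suppose that every block has a pivot and that IC-pa accepts $P$. Then $P$ is consistent. Moreover, if $W$ meets at most one class in each tree of the forest, every solution of $P_{|W}$ extends to a solution of $P$.*

The number of classes is not bounded here. If there is no fine triple, each class is a tree by itself. Every $W$ then qualifies, and part 2 is Theorem 1.

**Proof.** (1) Let $s$ and $s'$ be increasing slope vectors, and let $p$ be a vector of intercepts. We claim that there are increasing affine maps $f_v$, one for each class, with the following property. If $p'_x=f_v(p_x)$ for $x$ in class $v$, then $\Delta$ has the same sign at $(s',p')$ as at $(s,p)$ on every fine triple.

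Root each tree at a class, and give that class the identity map. Working away from the roots, it suffices to treat one block when the map of exactly one of its classes is prescribed.

*A block on three classes $u<v<w$.* Write $f_i(p)=\lambda_ip+\mu_i$, and require
$$\lambda_u\frac{s'_w-s'_v}{s_w-s_v}=\lambda_v\frac{s'_w-s'_u}{s_w-s_u}=\lambda_w\frac{s'_v-s'_u}{s_v-s_u}=\kappa>0,$$
$$(s'_w-s'_v)\mu_u-(s'_w-s'_u)\mu_v+(s'_v-s'_u)\mu_w=0 .$$
These equations can be solved whichever pair $(\lambda_i,\mu_i)$ is prescribed. They ensure that $\Delta$ is multiplied by $\kappa$.

*A block with pivot $y$.* If the map of the class of $y$ is not prescribed, take the identity. Now $p'_y$ is known. For all $a$ in the other classes of the block, require
$$X'_{ya}=\kappa X_{ya}+\mu,\qquad\kappa>0 .$$
Since $s_y-s_a$ and $s'_y-s'_a$ have the same sign, this defines an increasing affine map on each of those classes. Any prescribed map on one of them is obtained for suitable $\kappa,\mu$. The order of the crossings along $y$ is preserved, and by (1) so are the signs. This proves the claim.

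Hence, if $P$ is consistent, it has a normal solution for every increasing slope vector. This gives the statement on translations.

For the algorithm, set $s_v=v$. By Lemma 1 we must solve conditions of the forms $L>0$, $L\ge0$, $L=0$ and $L\ne0$, where each $L$ is an integer linear form in the intercepts. By homogeneity, the feasibility of conditions of the first three kinds is tested by a linear program, with $L\ge1$ in place of $L>0$. Their solution set is convex. A nonempty convex set is covered by finitely many hyperplanes only if it lies in one of them. So each condition $L\ne0$ can be tested separately, by adding first $L>0$ and then $L<0$. Linear programming takes polynomial time [17].

(2) Let $T^*$ be the fixed point computed by IC-pa, and let $y$ be a pivot. For variables $a,b$ not parallel to $y$, let $R_{ab}\subseteq\{<,=,>\}$ be the nonempty set of crossing orders along $y$ that occur in $T^*_{yab}$. Write $a\preceq b$ if $R_{ab}$ does not contain $>$.

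This relation is reflexive. It is transitive because $T^*_{yab}\subseteq T^*_{yac}\circ T^*_{ycb}$. Using a linear extension, choose reals $t_a$ such that $a\preceq b$ implies $t_a\le t_b$, and $t_a=t_b$ holds only if $a\preceq b\preceq a$.

The order of $t_a$ and $t_b$ always belongs to $R_{ab}$. Indeed, $t_a=t_b$ gives $R_{ab}=\{=\}$. If $t_a<t_b$, then $b\not\preceq a$, so $R_{ab}$ contains $<$. The third case is symmetric. For parallel $a,b$, the set $R_{ab}$ is the single order dictated by the coarse constraints.

Extend the given solution on $W$ to a solution of $P^c$, by Lemma 1. Root each tree at a class, choosing the class that meets $W$ if there is one. Root classes will never move.

Process the blocks away from the roots. At a block with pivot $y$, keep fixed both its parent class and the class of $y$. If these differ, the lines $a$ of the parent class cross $y$ in the order of their $t_a$. In either case, there is an increasing bijection $\phi$ from $\mathbb R$ to the d-line $y$ that sends $t_a$ to $a\cap y$ for every $a$ in the parent class that cuts $y$.

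Translate each line $a$ of the remaining classes of the block so that it passes through $\phi(t_a)$. The order in each class is preserved, so the coarse constraints still hold. The fine triples of the block now hold as well. The classes just moved belong to no earlier block, so no earlier constraint is disturbed. At the end, $P$ is solved. Taking $W=\emptyset$ gives consistency. ∎

## 5 Reasoning about elementary relations: the classification

For a fixed finite 3-uniform hypergraph $H$, let $\mathrm{Cons}(H)$ be the consistency problem for admissible elementary CSPs whose pattern is isomorphic to $H$.

**Theorem 4.** *For every finite 3-uniform hypergraph $H$:*

1. *If $H$ has no edge, every instance of $\mathrm{Cons}(H)$ is globally consistent.*
2. *If $H$ is acyclic and has an edge, $\mathrm{Cons}(H)$ is P-complete under logarithmic-space reductions.*
3. *If $H$ has a cycle, $\mathrm{Cons}(H)$ is NP-complete.*

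*For each fixed $q\ge4$, hardness in cases 2 and 3 holds for instances with all of the following properties:*

- *IC-pa accepts the instance;*
- *every sub-CSP on at most $q$ variables is consistent;*
- *every triple of variables whose classes form an edge carries an atom labelled $cc_<$ or $cc_>$.*

The proof uses three lemmas. The idea is to store numbers as widths of strips. Transporting a width around a cycle of $H$ multiplies it by a factor that depends on the slopes. That one real parameter is enough to encode a truth assignment.

### 5.1 Linear inequalities with one parameter

Let $F$ be a 3-CNF formula in $n$ Boolean variables. Take real unknowns $z_1,\dots,z_n$, and put $z_0=0$ and $a_i=1+z_{i-1}/10$. For a real parameter $\theta$, consider the inequalities
$$-a_i<z_i<a_i\qquad(1\le i\le n),\tag{2}$$
$$\sum_{i=1}^n100^i\Big(1+\frac{z_{i-1}}5\Big)<1+100^n(2\theta z_n-\theta^2),\tag{3}$$
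$$\pm z_i\pm z_j\pm z_l>-2\qquad\text{for each clause}.\tag{4}$$
The indices and signs in (4) are those of the literals of the clause. For fixed $\theta$, all these inequalities are linear.

**Lemma 2.** *If (2)–(4) are solvable for some $\theta$, then $F$ is satisfiable. If $F$ is satisfiable, they are solvable for some $\theta\in[-2,2]$.*

**Proof.** We have $a_i^2=1+z_{i-1}/5+z_{i-1}^2/100$. By telescoping, (3) is equivalent to
$$\sum_{i=1}^n100^i(a_i^2-z_i^2)+100^n(z_n-\theta)^2<1 .\tag{5}$$

Suppose that $0<a_i-|z_i|<1/10$ for all $i$. By induction,
$$\big||z_i|-1\big|<\frac{|z_{i-1}|}{10}+\frac1{10}\le\frac18+\frac1{10}<\frac14 .$$
Read $z_i>0$ as *true*. The sum in (4) is below $-9/4$ for a false clause, and above $-7/4$ for a true clause. So, under this supposition, (4) holds exactly when the signs satisfy $F$.

In any solution, (2) and (5) give $(a_i-|z_i|)^2\le a_i^2-z_i^2<1/100$. The supposition therefore holds, and $F$ is satisfied.

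Conversely, let the signs $\sigma_i$ satisfy $F$. Define $z_i=\sigma_i(a_i-\eta)$ recursively, with $0<\eta<1/10$, and put $\theta=z_n$. The same induction gives $a_i-|z_i|=\eta$ and $|z_i|<5/4$. Thus (2) and (4) hold, and $|\theta|<2$. Since $a_i^2-z_i^2\le3\eta$, inequality (5) holds for small $\eta$. ∎

**Definition 4 (width system).** A *width system* has a parameter $t>0$ and pairs $(g_j,h_j)$ of positive unknowns. Its *terms* are $g_j$, $h_j$ and $g_j+h_j$. Its constraints have the form $t^e\alpha<\beta$, where $\alpha,\beta$ are terms and $e\in\{-1,0,1\}$.

**Lemma 3.** *Consider a system of strict linear inequalities whose coefficients and constant terms are integer polynomials in $t$ of degree at most two. One can compute in logarithmic space a width system that is solvable for exactly the same $t>0$. If $t$ does not occur, all exponents $e$ are zero.*

**Proof.** Write each unknown as $(x_i^+-x_i^-)/x_0$, with positive $x_i^+,x_i^-,x_0$. Multiply each inequality by $x_0$, move negative monomials to the other side, and add $x_0$ to both sides. It now reads $L<R$, where $L$ and $R$ are nonzero linear forms with coefficients in $\mathbb N[t]$.

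By repeated doubling, each form is computed from the positive unknowns by a circuit of polynomial size whose gates add or multiply by $t$. Represent each positive unknown by the term $g$ of a pair of its own, and give each gate a fresh pair $(g,h)$. In the circuit for $L$:

- a gate adding $\alpha$ and $\beta$ imposes $\alpha<g$ and $\beta<h$, and outputs $g+h$;
- a gate multiplying $\alpha$ by $t$ imposes $t\alpha<g$, and outputs $g$.

In the circuit for $R$, impose the opposite inequalities, writing $g<t\alpha$ as $t^{-1}g<\alpha$. Finally, require the output for $L$ to be smaller than the output for $R$.

The two outputs bound $L$ from above and $R$ from below, so these constraints imply $L<R$. Conversely, the outputs can be made arbitrarily close to $L$ and $R$. The construction needs only counters over unknowns, inequalities and binary digits. ∎

### 5.2 From widths to d-lines

Fix $q\ge4$ and a 3-uniform hypergraph $H$ on $\{1,\dots,k\}$ that has an edge. A *step* $(u,w,v)$ is an ordering of an edge. It leads from $u$ to $v$, and its *factor* is $|s_v-s_w|/|s_u-s_w|$. The reverse step has the inverse factor.

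If $H$ has a cycle, choose a shortest cycle in its incidence graph. This gives steps $(v_{i-1},w_i,v_i)$ for $1\le i\le m$, with $m\ge2$ and $v_m=v_0$. Put
$$\tau(s)=\prod_{i=1}^m\frac{|s_{v_i}-s_{w_i}|}{|s_{v_{i-1}}-s_{w_i}|}.$$

The vertex $w_1$ lies in no hyperedge of this cycle other than the first. For $m=2$, this is because the two hyperedges differ. For $m\ge3$, we would otherwise obtain a chord, or a cycle of length at most $m+2<2m$. So $s_{w_1}$ occurs in the first factor only. It follows that **$\tau$ is not constant on any nonempty open set**.

If $H$ is acyclic, let $v_0$ be a vertex on an edge, put $\tau=1$, and consider only width systems in which all exponents are zero.

**Lemma 4.** *There is a nonempty open box $U$ of increasing slope vectors with the following property. From a width system $\Sigma$ one can compute, in logarithmic space, an admissible atomic CSP $A_\Sigma$ and a set of* key *triples. The CSP has classes $1,\dots,k$ and prescribes no coincidence or concurrency of distinct variables. The classes of each key triple form an edge of $H$. Moreover:*

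1. *If a normal solution of $A_\Sigma^c$ with slopes $s$ satisfies the entries of the key triples, then $\Sigma$ is solvable at $t=\tau(s)$.*
2. *If $s\in U$ and $\Sigma$ is solvable at $t=\tau(s)$, then $A_\Sigma$ has a normal solution with slopes $s$.*
3. *Every sub-CSP of $A_\Sigma$ on at most $q$ variables is consistent.*

**Proof.** A *strip* is the region between two distinct parallel lines. Its *width* is the positive difference of their intercepts. Its *trace* on a cutting line is its intersection with that line. A strip of class $u$ and width $\omega$ leaves, on a line of class $w$, a trace of horizontal length $\omega/|s_u-s_w|$.

For each permitted exponent $e$, fix a closed walk of steps at $v_0$ whose factors have product $\tau^e$. Use the chosen cycle, its reverse, or the empty walk. Lengthen the walk to at least $q+3$ steps by repeatedly adding a step and its reverse.

*The variables.* All senses are $+1$. There are *groups* of parallel variables, with a strict order of intercepts in each group, and single variables called *rulers*.

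- Each class has a spare group of one variable. The one in class 1 serves as $x_1$.
- Each pair $(g_j,h_j)$ has a group of three variables in class $v_0$. Its two gaps represent $g_j$ and $h_j$. Each term is thus the width of a strip bounded by two lines of this group.
- For a constraint $t^e\alpha<\beta$, let the walk for $e$ have $r$ steps. Let $S_0$ and $S_r$ be the strips of $\alpha$ and $\beta$. Add groups of two variables bounding strips $S_1,\dots,S_{r-1}$, in the classes visited by the walk. If step $i$ is $(u,w,v)$, add a ruler $Z_i$ in class $w$. We say that it *joins* the groups of $S_{i-1}$ and $S_i$.

The rulers are the edges of a graph on the groups. Since $r\ge4$, this graph has no loop, double edge or triangle.

*The local signs.* A triple is *local* if it consists of a ruler and one line from each of the two groups that it joins. The lines of one group cross a ruler in an order dictated by the orders of intercepts and slopes. We interleave the two groups along $Z_i$ by two rules:

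- The trace of $S_{i-1}$ lies in the interior of the trace of $S_i$.
- If a group has a third line, this line crosses $Z_i$ strictly inside both traces when it is the middle line of its group, and outside both otherwise.

These rules determine a strict order of the crossings. By (1), they determine the signs of all local triples.

The four boundary lines cross $Z_i$ in an order $b,a,a',b'$, where $a,a'$ bound $S_{i-1}$ and $b,b'$ bound $S_i$. The key triples are $\{Z_i,a,b\}$ and $\{Z_i,a',b'\}$. Together with the coarse constraints, they force the first rule.

*The other signs.* Number the groups $1,\dots,N$, and consider the following *shift* of a configuration. Add $\xi_j$ to the intercepts of group $j$. If a ruler of class $w$ joins group $j$ of class $u$ to group $j'$ of class $v$, add to its intercept
$$\frac{s_v-s_w}{s_v-s_u}\,\xi_j+\frac{s_u-s_w}{s_u-s_v}\,\xi_{j'} .\tag{6}$$
A translation by $(X,Y)$ adds $Y-\sigma X$ to the intercept of a line of slope $\sigma$. This is affine in $\sigma$, and (6) is the corresponding interpolation. So a ruler and its two groups undergo a common translation, and **a shift preserves all local signs**.

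The *support* of a variable is the set of $j$ for which $\xi_j$ occurs in its shift. It is a singleton for a member of a group, and a pair for a ruler. Two distinct variables have different supports unless they belong to one group. The quantities that still need signs are:

- the difference of the intercepts of two parallel variables that do not belong to one group;
- $\Delta$ on a non-local triple from three different classes.

A shift adds to each of these a linear form in $\xi$, whose coefficients are rational functions of $s$. We claim that this form is not identically zero. It suffices to find an index that belongs to exactly one of the supports concerned.

For two different supports this is clear. Suppose that three different supports, each of size one or two, cover each of their indices at least twice. They then involve at most three indices. With three indices they form a triangle of rulers, which does not exist. With two indices they are $\{j\},\{j'\},\{j,j'\}$, and the triple is local. This proves the claim.

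The coefficients of these forms belong to a finite set of rational functions that depends on $k$ but not on $\Sigma$. Choose $U$ so that every member of this set that is not identically zero has a constant nonzero sign on $U$. For each quantity, take the largest $j$ whose coefficient is not identically zero, and prescribe the sign of that coefficient on $U$. We obtain:

> $(*)$ Take any configuration with slopes $s\in U$, and shift it by $\xi_j=B^j$. As $B\to\infty$, each of these quantities tends to $\pm\infty$, with its prescribed sign.

In particular, the prescribed comparisons order each class linearly. We have thus defined a sign table, and $A_\Sigma$ is its CSP. Each sign is found by comparing a bounded number of indices and consulting a fixed table, so logarithmic space suffices.

*Property 1.* Consider one constraint $t^e\alpha<\beta$. Let $\rho_i$ be the length of the trace of $S_i$ on $Z_i$, divided by the length of the trace of $S_{i-1}$. This is the ratio of the two widths divided by the factor of step $i$. Hence
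$$\rho_1\rho_2\cdots\rho_r=\frac{\beta}{\tau(s)^e\,\alpha}.\tag{7}$$
The key triples force every $\rho_i>1$. So the gaps of the three-line groups solve $\Sigma$ at $\tau(s)$.

*Property 2.* Give the three-line groups the gaps of a solution of $\Sigma$. For each constraint, the right side of (7) exceeds 1. We can therefore choose all $\rho_i>1$ subject to (7), with $\rho_1$ and $\rho_r$ as close to 1 as we wish. This determines the widths of $S_1,\dots,S_{r-1}$.

Place the groups anywhere, and draw $Z_i$ through the intersection of the mid-lines of $S_{i-1}$ and $S_i$. The two traces have the same midpoint, so the first rule holds. The second rule concerns only $Z_1$ and $Z_r$, and holds when $\rho_1$ and $\rho_r$ are close enough to 1. All local signs are now correct. By $(*)$, a shift corrects all other signs.

*Property 3.* Let $|W|\le q$. Take any $s\in U$, and put all $g_j=h_j=1$. For each constraint, one of the $r-2\ge q+1$ rulers $Z_2,\dots,Z_{r-1}$ is outside $W$. Choose the ratios at the other rulers as above. At the missing ruler, use whichever positive ratio makes (7) true. The preceding construction satisfies every constraint within $W$. ∎

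### 5.3 The trichotomy

We now prove Theorem 4.

**Proof.** Case 1 is Lemma 1. If $H$ is acyclic, grouping the fine triples by their classes gives a block forest, so Theorem 3 gives membership in P. Membership in NP, for every fixed $H$, is checked in Appendix A.

For hardness, obtain $P_\Sigma$ from $A_\Sigma$ by coarsening the entries of all triples whose classes do not form an edge of $H$. Its pattern is $H$. It retains the key triples, so it has all three properties of Lemma 4. Since $A_\Sigma$ is atomic and its sub-CSPs on at most four variables are consistent, it is 4-consistent. Thus IC-pa accepts $P_\Sigma$, and $P_\Sigma$ has the properties listed in the theorem.

*Case 2.* We reduce from the P-complete circuit value problem [10], using the standard linear encoding of gates (compare [3]). Take a circuit with gates $1,\dots,n$ in topological order and output $n$. For a constant, a negation and a conjunction, write respectively
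$$z_i=c,\qquad z_i=1-z_j,\qquad \max(0,z_j+z_l-1)\le z_i\le\min(z_j,z_l).$$
Express these as linear inequalities $L\le0$, replace each by $L<2^{-n-1}$, and add $z_n>1/2$.

By induction, in any solution $z_i$ differs from the value of gate $i$ by at most $(2^i-1)2^{-n-1}<1/2$. The gate values themselves satisfy all the inequalities except possibly the last. So the system is solvable exactly when the output is 1. Clear denominators and apply Lemmas 3 and 4.

*Case 3.* The function $\tau$ is positive, continuous and non-constant on the box $U$. So $\tau(U)$ contains an interval $[\tau_0-\delta,\tau_0+\delta]$, with rational $\tau_0$ and $\delta>0$. These constants do not depend on the input.

Given a 3-CNF formula $F$, substitute $\theta=2(t-\tau_0)/\delta$ in (2)–(4) and clear denominators. Let $\Sigma$ be the width system given by Lemma 3.

If $P_\Sigma$ is consistent, then $\Sigma$ is solvable for some $t>0$, and $F$ is satisfiable by Lemma 2. If $F$ is satisfiable, then $\Sigma$ is solvable for some $t\in[\tau_0-\delta,\tau_0+\delta]$. This $t$ equals $\tau(s)$ for some $s\in U$, so $P_\Sigma$ is consistent. ∎

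**Corollary 1.** *Consider admissible atomic $\mathcal{PA}_t$-CSPs with a fixed number $k$ of directions. For $k\le2$ they are globally consistent. Their consistency problem is P-complete for $k=3$, and NP-complete for every $k\ge4$. Both hardness statements hold for 4-consistent CSPs without coinciding or concurrent lines.*

**Proof.** With at most two classes the pattern has no edge, and with three it is a single edge. For hardness, take the complete 3-uniform hypergraph on $k$ vertices, for which $P_\Sigma=A_\Sigma$. It has a cycle exactly when $k\ge4$. ∎

**Remark 1.** Take for $\Sigma$ the single constraint $g_1<g_1$. Then $P_\Sigma$ is inconsistent, although IC-pa accepts it and all its sub-CSPs on $q$ variables are consistent. So IC-pa is incomplete for every pattern with an edge, with no complexity assumption. In particular, the pivots cannot be dropped from part 2 of Theorem 3.

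### 5.4 Maximality of $\mathcal S^+$

**Theorem 5.** *Let $\mathcal S\subseteq\Gamma\subseteq\mathcal E$ and $\Gamma\not\subseteq\mathcal S^+$. Then consistency is NP-complete for admissible CSPs over $\Gamma$ with four directions.*

**Proof.** Membership is shown in Appendix A. For hardness, take the CSP $A_\Sigma$ built from $F$ for the complete hypergraph on four vertices. Coarsen all triples except the key triples. By Lemma 4, the resulting CSP $Q$ is consistent exactly when $F$ is satisfiable. Each fine triple of $Q$ prescribes a strict sign.

We also need a CSP $Q_0$ whose fine triples all prescribe concurrency. On a ruler $Z$, the key triples say on which sides of $Z$ the points $a\cap b$ and $a'\cap b'$ lie. These sides are opposite. Indeed, both conditions hold when $\rho>1$ and $Z$ passes through the centre of the parallelogram formed by the two strips, and the two points are opposite corners of it.

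Add variables $Z',Z''$ to the class of $Z$, immediately next to $Z$ on the respective sides. Replace the two key conditions by the concurrency of $Z',a,b$ and of $Z'',a',b'$. Do this for every ruler, and call the result $Q_0$.

A solution of $Q_0$ restricts to a solution of $Q$. Conversely, suppose that $F$ is satisfiable. In the construction for property 2 of Lemma 4, draw $Z',Z''$ through the two corners and shift them together with $Z$. For large $B$, no other parallel line comes between them, by $(*)$. So $Q_0$ is also consistent exactly when $F$ is satisfiable.

It remains to express $Q$ or $Q_0$ using $\mathcal S$ and one relation $R\in\Gamma\setminus\mathcal S^+$. Coarse constraints provide fresh copies of any line, with either orientation. We use new copies for each constraint, and leave all other triples coarse.

Orientation-preserving affine maps preserve atoms. They act transitively on unordered triples of undirected lines that bound a triangle, as one sees by labelling the vertices anticlockwise. They also act transitively on unordered triples of distinct concurrent undirected lines. For this, note that linear maps act 3-transitively on directions, and that the reflection $(X,Y)\mapsto(Y,X)$ preserves the triple formed by the two axes and the diagonal.

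Hence any three lines bounding a triangle satisfy any given non-concurrent fine atom, once they are suitably ordered and oriented. The same holds for three concurrent lines and any given concurrent fine atom. By Lemma 1, imposing that atom on the corresponding copies is equivalent, given the coarse constraints, to prescribing the sign of $\Delta$. There are three cases:

1. If $R$ is a non-concurrent fine atom, it expresses either strict sign, and hence $Q$.
2. If $R$ is a concurrent fine atom, it expresses $\Delta=0$, and hence $Q_0$.
3. Otherwise $R$ is the union of one atom of each kind. It expresses both $\Delta\ge0$ and $\Delta\le0$, and hence $Q_0$. ∎

Thus, unless $\mathrm P=\mathrm{NP}$, the set $\mathcal S^+$ is the unique largest tractable set of elementary relations containing $\mathcal S$.

## 6 Use of the results

### 6.1 Fixing orientations first

The method of [6] first fixes all orientations and then translates the lines. Say that it *succeeds for $H$* if, for every consistent elementary CSP $P$ with pattern $H$, every solution of $P^c$ can be translated, line by line, into a solution of $P$.

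**Corollary 2.** *The method succeeds for $H$ if and only if $H$ is acyclic.*

**Proof.** Sufficiency is Theorem 3. If $H$ has a cycle, apply Lemma 3 to the inequality $t>\tau_0$, with its denominator cleared. The resulting CSP $P_\Sigma$ is consistent by Lemma 4. It has no normal solution whose slopes satisfy $\tau(s)=\tau_0$, although its coarsening has one. ∎

### 6.2 Route descriptions

Suppose that the pairwise types of some straight roads are known. Suppose also that a traveller on one road reports, wholly or partly, the order in which the others are crossed. The fine triples form one block, whose pivot is the traveller's road. By Theorem 3, IC-pa decides whether the report is consistent. This holds for any number of directions, even though the pattern may have cycles.

### 6.3 Order types

If $(s_x,p_x)$ is read as a point, then $\Delta$ is the usual orientation determinant. Suppose that points are to be placed on $k$ vertical lines whose abscissae are free. We prescribe the order of the lines, the points on each line and their order, and the orientations of all triples from three different lines. By Corollary 1, this realisation problem is polynomial for $k\le3$, and NP-complete for each fixed $k\ge4$.

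## 7 Related work

### 7.1 Isli's theorem and calculi of relative direction

The closest result is Theorem 1. The idea of separating rotation from translation is taken from [6]. Lücke, Mossakowski and Wolter [12] showed that algebraic closure fails to decide atomic problems in calculi that distinguish left from right. Wolter and Lee [20] proved such problems hard by means of oriented matroids.

Two standard arguments appear in our proof of Theorem 3. The choice of the numbers $t_a$ is the usual one for the point algebra (see [9]). The separate treatment of disequalities is the independence property of Lassez and McAloon [11].

### 7.2 Mnëv's and Shor's results on stretchability

By Lemma 1, an atomic CSP with one line in each class prescribes the crossing pattern of every triple of lines. The hardness of unrestricted atomic problems is therefore a consequence of [14,18], and we do not claim it. Dorfer et al. [4] use this formulation in their recent work on approximation. The use of different scales to fix incidental signs also goes back to the constructions of Mnëv and Shor. See [5] for a survey.

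Those reductions use unboundedly many directions. It is well known that prescribing the slopes makes realisability a linear problem. We know of no earlier proof that realising a fully specified arrangement is NP-hard with a bounded number of directions, nor of an earlier classification by patterns.

Kratochvíl and Matoušek [8] studied intersection graphs of segments in a bounded number of directions. There the crossing orders are not given. Appendix A follows their idea of treating the slopes as parameters.

### 7.3 Linear programs with one parameter

The hardness behind Lemma 2 is known. Pardalos and Vavasis [15] proved that quadratic programming with one negative eigenvalue is NP-hard, and Matsui [13] did the same for linear multiplicative programming. Bresler, Guo and Polyanskiy [2] proved that feasibility for all values of one parameter is hard to decide. Boveroux et al. [1] proved NP-completeness for linear programs with one parameter in the matrix, using a guessed basis as the certificate.

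Lemma 2 is a short variant with strict inequalities. Reading many bits from one scalar also occurs in [19], and the telescoping in (5) is modelled on the sawtooth expansion of the square in [21]. The step specific to d-lines is Lemma 4, which realises such systems along an arbitrary cycle while prescribing every atom.

## 8 Conclusion and further work

We have extended Isli's theorem to non-concurrency constraints and to forests of pivoted blocks. For elementary CSPs, we have determined the complexity of every fixed pattern. Assuming $\mathrm P\ne\mathrm{NP}$, we have also identified the tractable sets of relations between $\mathcal S$ and $\mathcal E$.

All these results assume that the type of every pair of lines is known. We have not classified the sets of $\mathcal{PA}_t$ relations that leave some of these types open.

## Appendix A. Checking membership in NP for a fixed number of directions

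Let $P$ be an admissible elementary CSP with $n$ variables and a fixed number $k$ of classes. We use two published facts:

1. A nonempty polyhedron $\{p:Ap\ge b\}$ contains a nonempty affine space $\{p:A'p=b'\}$ defined by a linearly independent subset of its rows. Any minimal face is such a space [17].
2. For a fixed number of real variables, the solvability of a system of integer polynomial equations and inequalities is decidable in time polynomial in their number, degrees and coefficient lengths [16].

Guess one allowed sign for each triple in the sign table. By homogeneity, replace each strict inequality $L>0$ in the intercepts by $L\ge1$. Write each equation as two inequalities. This gives a system $A(s)p\ge b$, in which the entries of $A(s)$ are $0$, $\pm1$, or differences of slopes.

Suppose that this system is feasible for some increasing $s$. By the first fact, it has a solution obtained from a nonsingular square submatrix of $A(s)$, possibly empty, by setting the other unknowns to zero and making the selected rows tight. Guess this submatrix.

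Cramer's rule expresses the solution as $N(s)/D(s)$. Here $D$ and the components of $N$ are integer polynomials of degree at most $n$ in $k$ variables, with coefficients of polynomial length. Since $k$ is fixed, they can be computed in polynomial time by interpolation.

By the second fact, we can test in polynomial time whether some $s$ satisfies
$$s_1<\dots<s_k,\qquad D(s)^2>0,\qquad D(s)\big(A(s)N(s)-D(s)b\big)\ge0 .$$
Any such $s$ gives a solution of $P$. If $P$ is consistent, some guess passes the test. ∎
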